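# A Short Proof of the Convergence Bound for Minimax Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax optimal transport (OT) seeks a transport plan that performs well against the worst cost in a convex family. Dhouib et al. (2020) solve this problem with a cutting-set method and bound its number of iterations in terms of the diameter and the dimension of the family. In this paper, we give a short, self-contained proof of that bound, with its exact constants. Each new plan is assigned a set of affine functions of fixed volume, and a single evaluation shows that two such sets are disjoint. The argument also yields a sharper bound and allows approximate OT solvers. Additionally, we prove the two accompanying results, the Schatten norm formula and the saddle point property, from scalar inequalities. Finally, an example shows that the guarantee must be read with the absolute error and without constraint elimination.

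## 1. Introduction

Comparing two probability distributions by optimal transport requires a cost function, and the outcome can depend heavily on it. One remedy is to let an adversary choose the cost from a convex set. Dhouib et al. (2020) study this problem in general. They identify its value for Mahalanobis costs (their Proposition 1), show how to recover a saddle point (Proposition 2), and prove a convergence guarantee for a cutting-set solver (Proposition 3). They label none of these as the main theorem. We take it to be the convergence guarantee, and we prove the other two as well, with the same numbering.

Our contributions are the following. First, we prove the convergence guarantee by counting the plans that the algorithm produces, viewed as affine functions of the cost. The original proof adapts the argument of Mutapcic & Boyd (2009), which packs balls around the iterates. Ours is still a volume argument, but it needs no Lipschitz estimate, no distance between iterates and no enclosing ball. Second, we obtain a stronger inequality along the way, in which the diameter has exponent $\dim(\mathcal C)$ instead of $\dim(\mathcal C)+1$. Finally, we replace the appeals to the Schatten–Hölder inequality, Sion's theorem and strong duality by short computations. Those computations use classical devices, and we claim novelty only for the counting argument and the sharper bound.

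Section 2 fixes the notation and discusses earlier work. Section 3 contains the statements and their proofs. Section 4 gives the example that determines how the guarantee must be read.

## 2. Preliminary Knowledge

**Optimal transport** Let $\Pi$ be the set of couplings of two probability measures $\nu_1,\nu_2$. The OT problem minimizes $\mathbb E_\gamma[c]$ over $\gamma\in\Pi$, for a cost $c\ge0$. When the measures have $m$ and $n$ atoms, a plan is a matrix $\mathbf P\in\mathbb R_+^{m\times n}$ with the prescribed marginals, so its entries sum to 1. A cost is a matrix $\mathbf C\in\mathbb R_+^{m\times n}$, and the objective is the Frobenius product $\langle\mathbf P,\mathbf C\rangle$. We write $\Delta_L$ for the probability simplex in $\mathbb R^L$.

**Minimax OT** For measures on $\mathbb R^d$ with finite second moments, Paty & Cuturi (2019) use the positive semi-definite (PSD) matrix
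$$\mathbf V_\gamma=\int(\mathbf x-\mathbf y)(\mathbf x-\mathbf y)^T\,d\gamma(\mathbf x,\mathbf y).$$
The minimum of its trace over $\Pi$ is the squared Wasserstein distance $W_2^2$. The minimum of its largest eigenvalue is the squared subspace robust distance $\mathcal S_1^2$. The Schatten norm $\|\mathbf M\|_p$ of a PSD matrix is the $\ell_p$ norm of its eigenvalues.

**Other related work** The cutting-set method descends from Kelley (1960). The analysis closest to ours is that of Mutapcic & Boyd (2009, Section 5.2). Our comparison with its adaptation by Dhouib et al. (2020) rests on the outlines in their main text, as we did not consult their supplement. Counting translates of a convex body that linear functionals keep apart is an old idea, used for instance by Danzer & Grünbaum (1962). Related treatments of adversarial costs (Paty & Cuturi, 2020; Jawanpuria et al., 2020) obtain duality from Sion (1958). We use exponential smoothing of a minimum instead, as in Nesterov (2005). The expansion in two eigenbases in Section 3.2 is the usual proof of Klein's trace inequality (see Carlen, 2010). Baumgartner (2011) gives a short proof of the matrix Hölder inequality in general.

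## 3. Robust Optimal Transport by Elementary Arguments

### 3.1. Problem formulation

For a set $\mathcal C$ of costs, the robust Kantorovich problem is
$$\mathrm{RKP}(\Pi,\mathcal C)=\min_{\gamma\in\Pi}\max_{c\in\mathcal C}\mathbb E_\gamma[c].$$
For a finite set $\mathcal P\subset\Pi$, we write $\mathrm{RKP}(\mathcal P,\mathcal C)$ when the minimum is restricted to $\mathrm{Conv}(\mathcal P)$.

### 3.2. Choice of $\mathcal C$: Mahalanobis costs

We begin with the family for which the inner maximum is explicit. This subsection is independent of the rest.

**Proposition 1.** *Let $\nu_1,\nu_2$ have finite second moments, and let $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$. Let $\mathcal C$ consist of the costs $(\mathbf x-\mathbf y)^T\mathbf M(\mathbf x-\mathbf y)$ with $\mathbf M$ PSD and $\|\mathbf M\|_p\le1$. Then $\mathcal C$ is convex and compact, and:*

1. *$\mathrm{RKP}(\Pi,\mathcal C)=\min_{\gamma\in\Pi}\|\mathbf V_\gamma\|_q$. This is $W_2^2$ for $q=1$ and $\mathcal S_1^2$ for $q=\infty$.*
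2. *Suppose $\mathbf V_\gamma\ne0$ and put $\mathbf V=\mathbf V_\gamma/\|\mathbf V_\gamma\|_q$. For $1<p<\infty$, the unique worst matrix for $\gamma$ is $\mathbf M^*=\mathbf V^{q/p}$. For $p=\infty$, one can take $\mathbf M^*=\mathbf I$. For $p=1$, one can take the projector $\lim_{j\to\infty}\mathbf V^j$ divided by its trace. In each case $\|\mathbf M^*\|_p=1$.*

*Proof.* The expected cost under $\gamma$ is $\langle\mathbf V_\gamma,\mathbf M\rangle$. We show that its maximum over $\mathbf M$ is $\|\mathbf V_\gamma\|_q$, which is clear if $\mathbf V_\gamma=0$. Otherwise, take orthonormal eigenbases $(\mathbf u_i)$ of $\mathbf V$ and $(\mathbf v_j)$ of $\mathbf M$, with eigenvalues $a_i$ and $b_j$. The weights $w_{ij}=(\mathbf u_i^T\mathbf v_j)^2$ have all row and column sums equal to 1, and $\langle\mathbf V,\mathbf M\rangle=\sum_{i,j}w_{ij}a_ib_j$.

For $1<p<\infty$, the scalar Young inequality gives
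$$\langle\mathbf V,\mathbf M\rangle\le\sum_{i,j}w_{ij}\Big(\frac{a_i^q}{q}+\frac{b_j^p}{p}\Big)=\frac1q+\frac{\|\mathbf M\|_p^p}{p}\le1 .$$
Equality forces $b_j=a_i^{q/p}$ whenever $w_{ij}\neq0$, so that $\mathbf M\mathbf u_i=a_i^{q/p}\mathbf u_i$ for all $i$. Conversely, $\mathbf M=\mathbf V^{q/p}$ satisfies $\|\mathbf M\|_p^p=\langle\mathbf V,\mathbf M\rangle=\mathrm{Tr}\,\mathbf V^q=1$. For $p=\infty$ we have $\sum w_{ij}a_ib_j\le\sum a_i=1$, and for $p=1$ we have $\sum w_{ij}a_ib_j\le\sum b_j\le1$. The stated matrices have norm 1 and attain these bounds.

With $p$ and $q$ exchanged, the same formula expresses $\|\mathbf M\|_p$ as a maximum of linear functions. The admissible matrices therefore form a closed convex set, which is also bounded, and $\mathcal C$ is a linear image of it. The minimum over $\gamma$ is attained for the usual reason: $\Pi$ is weakly compact, and a supremum of integrals of nonnegative continuous costs is weakly lower semicontinuous. □

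The division by the trace at $p=1$ matters only when the top eigenvalue is repeated. It is then needed for $\mathbf M^*$ to be admissible.

### 3.3. Analysis of the optimization strategy

From now on the measures are discrete, and $\mathcal C\subset\mathbb R_+^{m\times n}$ is nonempty, convex and compact. For $\mathcal P=\{\mathbf Q_1,\dots,\mathbf Q_L\}\subset\Pi$, consider the problem
$$\max_{\mathbf C\in\mathcal C,\ \mu\ge0}\ \mu\qquad\text{s.t.}\quad\langle\mathbf Q_l,\mathbf C\rangle\ge\mu\quad(1\le l\le L).\tag{1}$$

**Proposition 2.** *Let $(\mathbf C^*,\mu^*)$ solve (1). Then:*

1. *$\mu^*=\max_{\mathbf C\in\mathcal C}\min_l\langle\mathbf Q_l,\mathbf C\rangle=\mathrm{RKP}(\mathcal P,\mathcal C)$.*
2. *The dual of (1) has a solution $\mathbf z\in\Delta_L$. For any such solution, $\mathbf P^*=\sum_l z_l\mathbf Q_l$ and $\mathbf C^*$ form a saddle point on $\mathrm{Conv}(\mathcal P)\times\mathcal C$, of value $\mu^*$.*

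*Proof.* The first equality and the inequality $\mu^*\le\mathrm{RKP}(\mathcal P,\mathcal C)$ are immediate. For the converse, fix $\beta>0$ and let $\bar{\mathbf C}$ minimize $F(\mathbf C)=\sum_l e^{-\beta\langle\mathbf Q_l,\mathbf C\rangle}$ over $\mathcal C$. Put $\bar z_l=e^{-\beta\langle\mathbf Q_l,\bar{\mathbf C}\rangle}/F(\bar{\mathbf C})$ and $\bar{\mathbf P}=\sum_l\bar z_l\mathbf Q_l$. Since $\nabla F(\bar{\mathbf C})$ is a negative multiple of $\bar{\mathbf P}$, first-order optimality says that $\bar{\mathbf C}$ maximizes $\langle\bar{\mathbf P},\cdot\rangle$ over $\mathcal C$. With $x_l=\langle\mathbf Q_l,\bar{\mathbf C}\rangle-\min_j\langle\mathbf Q_j,\bar{\mathbf C}\rangle$, we have $\bar z_l\le e^{-\beta x_l}$. Hence
$$\mathrm{RKP}(\mathcal P,\mathcal C)\le\langle\bar{\mathbf P},\bar{\mathbf C}\rangle\le\mu^*+\sum_l x_le^{-\beta x_l}\le\mu^*+L/\beta .$$
Letting $\beta\to\infty$ proves point 1.

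The dual function of (1) at $\mathbf z\ge0$ is $+\infty$ if $\sum z_l<1$, and $\max_{\mathbf C\in\mathcal C}\langle\sum z_l\mathbf Q_l,\mathbf C\rangle$ otherwise. In the second case, normalizing $\mathbf z$ does not increase it. Its minimum is thus attained on $\Delta_L$ and equals $\mathrm{RKP}(\mathcal P,\mathcal C)=\mu^*$. So $\langle\mathbf P^*,\mathbf C\rangle\le\mu^*\le\langle\mathbf P,\mathbf C^*\rangle$ for all $\mathbf C\in\mathcal C$ and $\mathbf P\in\mathrm{Conv}(\mathcal P)$. □

The cutting-set method starts from a nonempty finite set $\mathcal P_0\subset\Pi$ and repeats two steps for $t=0,1,\dots$, breaking ties arbitrarily.

**Step 1.** Solve (1) with $\mathcal P=\mathcal P_t$ to obtain $(\mathbf C_t,\mu_t)$.

**Step 2.** Choose $\mathbf P_t\in\operatorname{argmin}_{\mathbf P\in\Pi}\langle\mathbf P,\mathbf C_t\rangle$ and set $\mathcal P_{t+1}=\mathcal P_t\cup\{\mathbf P_t\}$.

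As in Dhouib et al. (2020, Section 4.1), the error is $err(t)=\mu_t-\langle\mathbf P_t,\mathbf C_t\rangle$. Their pseudo-code uses a relative error instead and also discards constraints. Section 4 shows that either change makes the following statement false.

**Proposition 3 (Main theorem).** *Let $k$ be the dimension of the affine hull of $\mathcal C$, and put*
$$D=\max_{\mathbf C,\mathbf C'\in\mathcal C}\ \max_{i,j}|\mathbf C_{ij}-\mathbf C'_{ij}|,\qquad R=\mathrm{RKP}(\mathcal P_0,\mathcal C).$$
*For every $\varepsilon>0$, the first index $T$ with $err(T)\le\varepsilon$ exists and satisfies*
$$T\le\Big(\frac{D+R}{2\varepsilon}+1\Big)^{k+1}.\tag{2}$$
*Moreover, $0\le\mathrm{RKP}(\mathcal P_t,\mathcal C)-\mathrm{RKP}(\Pi,\mathcal C)\le err(t)$ for all $t\ge0$.*

*Proof.* Step 2, the inclusion $\mathcal P_t\subset\Pi$ and Proposition 2 give, for all $s,t$,
$$\langle\mathbf P_s,\mathbf C_s\rangle\le\mathrm{RKP}(\Pi,\mathcal C)\le\mathrm{RKP}(\mathcal P_t,\mathcal C)=\mu_t\le\mu_0=R.\tag{3}$$
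Taking $s=t$ proves the last claim. If $k=0$, then $err(1)=0$ and (2) holds. So let $k\ge1$, and suppose that $err(t)>\varepsilon$ for all $t<N$.

*Disjoint sets.* We work in the $(k+1)$-dimensional space of affine functions on $\mathcal C$. Let $f_t=\langle\mathbf P_t,\cdot\rangle$ and $K=\{h:0\le h\le2\varepsilon\text{ on }\mathcal C\}$. For $t<N$, define
$$B_t=f_t+\{h\in K:\ h(\mathbf C_t)\le\varepsilon\}.$$
Every $g\in B_t$ satisfies $g(\mathbf C_t)\le f_t(\mathbf C_t)+\varepsilon<\mu_t$. Every $g\in B_s$ with $s<t$ satisfies $g(\mathbf C_t)\ge f_s(\mathbf C_t)\ge\mu_t$, because $\mathbf P_s\in\mathcal P_t$. Hence the sets $B_t$ are disjoint. Each has half the volume of $K$, by the symmetry $h\mapsto2\varepsilon-h$.

Write $\operatorname{osc}g=\max_{\mathcal C}g-\min_{\mathcal C}g$. Since $f_t$ is a weighted average of matrix entries, $f_t\ge0$ and $\operatorname{osc}f_t\le D$. As $g(\mathbf C_t)<\mu_t\le R$ on $B_t$, all the sets $B_t$ lie in
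$$S=\{g:\ 0\le\min_{\mathcal C}g\le R,\ \ \operatorname{osc}g\le D+2\varepsilon\}.$$

*Volumes.* Use the coordinates $a=\min_{\mathcal C}g$ and $u=g-g(\mathbf C_0)$. For fixed $u$, the number $a$ is a translate of the linear coordinate $g(\mathbf C_0)$, so $da\,du$ is a Lebesgue measure. The functions $u$ form a $k$-dimensional space on which $\operatorname{osc}$ is a norm. Scale $du$ so that $\{\operatorname{osc}u\le b\}$ has measure $b^k$. Then
$$\operatorname{vol}S=R(D+2\varepsilon)^k,\qquad\operatorname{vol}K=\int_0^{2\varepsilon}(2\varepsilon-a)^k\,da=\frac{(2\varepsilon)^{k+1}}{k+1}.$$
The inequality $\frac N2\operatorname{vol}K\le\operatorname{vol}S$ now reads
$$N\le(k+1)\,\frac R\varepsilon\,\Big(\frac D{2\varepsilon}+1\Big)^k.\tag{4}$$
Thus $T$ exists, and we may take $N=T$. Finally, put $x=R/(D+2\varepsilon)$. The AM–GM and Bernoulli inequalities give
$$2(k+1)x\le\Big(1+\frac{k+1}2x\Big)^2\le(1+x)^{k+1}.$$
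Multiplying by $(D/(2\varepsilon)+1)^{k+1}$ shows that the right side of (4) is at most that of (2). □

Two comments follow from this proof. First, (4) improves on (2) by an unbounded factor when $k$ is fixed and $R$ is much smaller or much larger than $D+2\varepsilon$. Second, the proof explains the denominator $2\varepsilon$. Separation of the iterates cannot give it alone, since a set of diameter $D+R$ in dimension $k+1$ may contain about $((D+R)/\varepsilon)^{k+1}$ points at mutual distance at least $\varepsilon$, as a grid in a cube shows. Using half of $K$ instead of the smaller copy $\frac12K$ gains a factor $2^k$ in volume.

### 3.4. Variations of the method

**Best lower bound** Let $\ell_t=\max_{s\le t}\langle\mathbf P_s,\mathbf C_s\rangle$. Proposition 3 also holds with $\mu_t-\ell_t$ in place of $err(t)$. This quantity is at most $err(t)$, and it still bounds the optimality gap by (3).

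**Relative error** Suppose $v=\mathrm{RKP}(\Pi,\mathcal C)>0$, fix $\rho>0$, and take $\varepsilon=\rho v/(1+\rho)$. Then $\ell_T\ge v-\varepsilon=v/(1+\rho)$, so $(\mu_T-\ell_T)/\ell_T\le\rho$. With this $\varepsilon$, (2) bounds the time needed to reach relative error $\rho$.

**Approximate transport plans** For $k\ge1$, the count never uses the optimality of $\mathbf P_t$. Hence (2) and (4) hold for any choice of $\mathbf P_t\in\Pi$, including entropy-regularized plans. If $\mathbf P_T$ is within $\eta$ of optimal for $\mathbf C_T$, the final optimality gap is at most $\varepsilon+\eta$.

## 4. A Worked Example

We now show that the two extra features of Algorithm 1 in Dhouib et al. (2020) cannot be included in Proposition 3. Take the marginals $(\frac13,\frac23)$ and $(\frac13,\frac13,\frac13)$. A plan is determined by its first row, which is an arbitrary point of $\frac13\Delta_3$. Let $\mathbf E_1,\mathbf E_2,\mathbf E_3$ be the corresponding vertices of $\Pi$.

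Fix $\lambda>0$ and $0<\delta<\frac12$. Let $\mathcal C$ consist of the matrices with second row zero and first row
$$3\lambda\,(3+\delta x,\ \ 5-4x,\ \ 1+3x),\qquad 0\le x\le1 .$$
Starting from $\mathcal P_0=\{\mathbf E_1\}$, the first two iterations are:

| $t$ | $\mathcal P_t$ | $x$ | $\mu_t$ | $\mathbf P_t$ | $\langle\mathbf P_t,\mathbf C_t\rangle$ |
|---|---|---|---|---|---|
| 0 | $\{\mathbf E_1\}$ | $1$ | $(3+\delta)\lambda$ | $\mathbf E_2$ | $\lambda$ |
| 1 | $\{\mathbf E_1,\mathbf E_2\}$ | $2/(4+\delta)$ | $>3\lambda$ | $\mathbf E_3$ | $<5\lambda/2$ |

### 4.1. Relative error

The relative errors $(\mu_t-\ell_t)/\ell_t$ at $t=0,1$ exceed $\frac15$ and do not depend on $\lambda$. With this error and $\varepsilon=\frac15$, we therefore have $T\ge2$, while the right side of (2) tends to 1 as $\lambda\to0$.

The bound on the optimality gap fails too. The plan $(3\mathbf E_2+4\mathbf E_3)/7$ has constant cost $19\lambda/7$, so the gap at $t=0$ exceeds $2\lambda/7$. For large $\lambda$ this is greater than the relative error $2+\delta$.

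### 4.2. Constraint elimination

Suppose that plans whose multiplier is at most $\delta$ are discarded. At $t=1$ the multipliers are $(4,\delta)/(4+\delta)$, so $\mathbf E_2$ is discarded and $\mathcal P_2=\{\mathbf E_1,\mathbf E_3\}$. The next solution is $x=1$, with multipliers $(1,0)$. Then $\mathbf E_3$ is discarded, $\mathbf E_2$ returns, and $\mathcal P_3=\mathcal P_1$.

The method thus cycles, with absolute error above $\lambda/2$ and relative error above $\frac15$. A test for stalling may end the loop, but only with such an error. The same cycle occurs for $\delta=0$ under suitable tie-breaking.

## 5. Conclusion

We proved the convergence bound for minimax OT, with its stated constants, by attaching disjoint sets of affine functions to the plans that the solver generates. The same count gives the sharper estimate (4) and covers approximate transport plans. The Schatten norm formula and the saddle point property each follow from one scalar inequality. It would be useful to find an elimination rule that keeps few constraints and still admits a bound like (4).
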